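# On the Best Prior for Sequential Matrix Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for Bayesian model averaging can be stated for any prior, but they are usually evaluated only for Gaussian ones. We ask what the best prior achieves. We answer this for generalized linear models whose covariates are $d\times d$ matrices of operator norm at most one and whose comparison point has trace norm at most one. Over $n$ rounds, with $\sqrt d\le n\le d^4$, the smallest worst-case regret of any prior is $n^{3/7}d^{2/7}$, up to absolute constants. It is attained by a product of two Gaussian matrices of a particular width, and no prior on nonlinear functions does better. By comparison, the best Gaussian process has regret of order $\sqrt{nd}$ for $d\le n\le d^3$. Our main lower bound rests on a lemma that uses three unlabeled Gaussian samples to turn any predictor into a linear one with no larger expected risk. As a by-product, we show that $\Theta(\sqrt d\,\varepsilon^{-3/2})$ bits are necessary and sufficient to describe a mixed quantum state so that any observable can be estimated to accuracy $\varepsilon$.

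## 1. Bayesian Model Averaging with Matrix Covariates

In round $t$, a forecaster sees a covariate $x_t$, announces a density for an outcome $y_t$, and pays the log-loss. Our covariates lie in
$$\mathcal X=\{x\in\mathbf R^{d\times d}:\|x\|\le1\}.$$
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, and $\langle\theta,x\rangle=\operatorname{tr}(\theta^Tx)$.

A regression function $h:\mathcal X\to\mathbf R$ has log-likelihood
$$\ell(h)=\sum_{t=1}^n g_t(h(x_t)),$$
where each $g_t$ is twice differentiable with $-g_t''\le1$. Gaussian and logistic regression both have this form. We identify a matrix $\theta$ with the function $\langle\theta,\cdot\rangle$.

A *prior* $\pi$ is the law of any real stochastic process indexed by $\mathcal X$. It may depend on $n$ and $d$, but it is fixed before the covariates are seen. Bayesian model averaging (BMA) plays the posterior predictive density. Its losses telescope, so its regret against $\theta_0$ is
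$$r(\pi,\theta_0)=\ell(\theta_0)-\log\mathbb E_{h\sim\pi}e^{\ell(h)}.$$

Let $R_n(\pi)$ be the supremum of $r(\pi,\theta_0)$ over all $\|\theta_0\|_*\le1$, all covariates, and all admissible $g_t$. Let $R_n^{\rm sq}(\pi)\le R_n(\pi)$ be the same supremum restricted to $g_t(a)=-\frac12(y_t-a)^2$ with $|y_t|\le1$. We prove upper bounds for $R_n$ and lower bounds for $R_n^{\rm sq}$.

Appending a round with $x_t=0$ and $y_t=0$ cannot decrease the regret, so $R_n^{\rm sq}$ is nondecreasing in $n$. Also,
$$R_n^{\rm sq}(\pi)\ge\tfrac12. \tag{1}$$
To see this, take $x_1=e_1e_1^T$ and average $e^{-r}$ over $(\theta_0,y_1)=\pm(x_1,1)$, using $e^{-a^2/2}\cosh a\le1$.

## 2. Overview

The bounds of (Kakade & Ng, 2004; Seeger et al., 2008) concern Gaussian priors and Gaussian processes. The manuscript (Anonymous, n.d.) extends their variational method to arbitrary priors, evaluates the result in the Gaussian case, and leaves its evaluation for general priors open. We ask how much this extra freedom is worth.

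For the model of Section 1, Theorem 11 of that manuscript gives $R_n(\mathcal N(0,aI))\le\frac12(and+1/a)$, which is $\sqrt{nd}$ for the best $a$. We obtain the following picture.

| Strategy | Order of worst-case regret | Source |
|---|---|---|
| Best Gaussian process | $\sqrt{nd}$, for $d\le n\le d^3$ | Theorem 8 |
| Best prior of any kind | $n^{3/7}d^{2/7}$, for $\sqrt d\le n\le d^4$ | Theorem 1 |
| Mirror descent, on the sequences defining $R_n^{\rm sq}$ | at most $\sqrt{n\log 2d}$ | (Kakade et al., 2012) |

At $n=d$ the three entries are $n$, $n^{5/7}$ and $\sqrt{n\log 2n}$. Section 3 proves the lower bound for all priors, and Section 4 gives a prior that attains it. Section 5 treats Gaussian processes, and Section 6 treats quantum states.

Gradient descent and exponentiated gradient can be written as exponential weights with suitable priors (van der Hoeven et al., 2018). Priors that see the covariates in advance are studied in (Qian et al., 2024). Our prior is a version of Bayesian matrix factorization (Salakhutdinov & Mnih, 2008). The usual analysis of such priors pays about $d$ nats per unit of rank (see Banerjee et al., 2021). Ours never locates the singular vectors, and pays only about $\sqrt{md}$ nats for each of $m$ directions.

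The closest quantitative results come from one-way communication complexity, whose link to distributions over hypotheses appears in (Feldman & Xiao, 2014). Estimating $\langle\theta,x\rangle$ from a message about $\theta$ is an inner product problem in the sense of (Andoni et al., 2022). At constant accuracy it takes $\Theta(\sqrt d)$ bits (Raz, 1999; Gavinsky et al., 2007). For pure states, which correspond to rank one, $\tilde O(\sqrt d/\varepsilon)$ bits suffice when $\varepsilon\ge d^{-1/2}$ (Gosset & Smolin, 2019). Relative error is studied in (Sankar, 2025). We know of no earlier determination of the dependence on additive error at general rank, and it is this dependence that fixes the regret exponent.

## 3. Regret Bounds for Arbitrary Priors

**Theorem 1.** *There is an absolute constant $c>0$ such that, for $1\le n\le d^4$, every prior satisfies*
$$R_n^{\rm sq}(\pi)\ge c\min\{n,\;n^{3/7}d^{2/7}\}.$$
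*This holds even if the outcomes are required to be noise-free, $y_t=\langle\theta_0,x_t\rangle$. Conversely, if $\sqrt d\le n\le d^4$, some prior on matrices satisfies*
$$R_n(\pi)\le6\,n^{3/7}d^{2/7}.$$

We prove the lower bound here and the upper bound in Section 4. Throughout, we write
$$L_m=m^{3/2}\sqrt d,\qquad \mu=(n^2/d)^{1/7}.$$
Both bounds balance an information cost $L_m$ against a squared error $n/m^2$. At $m=\mu$, each equals $n^{3/7}d^{2/7}$.

### 3.1. Proofs

The main obstacle is that the prior may charge nonlinear functions. We cannot simply project them onto linear functions, because the projection depends on the covariance of the design, and in our construction that covariance reveals the row and column spaces of $\theta_0$. The next lemma uses three samples in place of the covariance. Its proof uses Gaussian rotations as in the Maurey–Pisier argument (Pisier, 1986), with a sphere in place of a circle.

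**Lemma 2.** *Let $h:\mathbf R^N\to\mathbf R$ be smooth with bounded gradient. Define*
$$\hat w(z_1,z_2,z_3)=\int_{S^2}\nabla h(\lambda_1z_1+\lambda_2z_2+\lambda_3z_3)\,d\lambda,$$
*where $d\lambda$ is the uniform probability measure on the unit sphere of $\mathbf R^3$. If $z_1,z_2,z_3$ are independent $\mathcal N(0,\Gamma)$ vectors, then for every $w\in\mathbf R^N$,*
$$\mathbb E\,(\hat w-w)^T\Gamma(\hat w-w)\le\mathbb E\,(h(z_1)-\langle w,z_1\rangle)^2.$$

*Proof.* Write $z_i=\Gamma^{1/2}\zeta_i$ with $\zeta_i$ standard Gaussian, and put $\zeta_\lambda=\sum_i\lambda_i\zeta_i$. Let
$$e(\zeta)=h(\Gamma^{1/2}\zeta)-\langle w,\Gamma^{1/2}\zeta\rangle .$$
Then $\Gamma^{1/2}(\hat w-w)=\int\nabla e(\zeta_\lambda)\,d\lambda$.

Decompose $e=\sum_{j\ge0}e_j$ by Hermite degree. The coordinates of $\nabla e_j$ have Hermite degree $j-1$, and $\mathbb E|\nabla e_j|^2=j\,\mathbb Ee_j^2$. The vectors $\zeta_\lambda$ and $\zeta_{\lambda'}$ are standard Gaussian with correlation $t=\langle\lambda,\lambda'\rangle$. Hence
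$$\mathbb E\langle\nabla e(\zeta_\lambda),\nabla e(\zeta_{\lambda'})\rangle=\sum_{j\ge1}j\,t^{j-1}\,\mathbb Ee_j^2 .$$
The series converges absolutely and uniformly in $t$, since $\nabla e$ is bounded.

For independent uniform $\lambda,\lambda'\in S^2$, the inner product $t$ is uniform on $[-1,1]$. The mean of $jt^{j-1}$ is therefore $1$ for odd $j$ and $0$ for even $j$. So the left side of the claim equals $\sum_{j\text{ odd}}\mathbb Ee_j^2\le\mathbb Ee^2$. □

We also need to know that three samples reveal little about the hidden subspaces. Call a $d\times m$ matrix with orthonormal columns a *frame*.

**Lemma 3.** *Let $d\ge4$ and $1\le m<d$. Fix $\gamma\ge0$, $z_i\in\mathbf R^{d\times d}$ and $T_i\in\mathbf R^{m\times m}$ with $\gamma\sum_{i=1}^3\|z_i\|\|T_i\|\le d/100$. Let $(U,V)$ have density proportional to*
$$\exp\Big(\gamma\sum_{i=1}^3\langle z_i,UT_iV^T\rangle\Big)$$
*with respect to the law of two independent uniform frames. Then for all fixed $M\in\mathbf R^{d\times d}$ and $\Delta\in\mathbf R^{m\times m}$ with $\|\Delta\|\le1$, and all $p\ge2$,*
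$$\big\|\langle\Delta,U^TMV\rangle\big\|_{L^p}\le\frac{20}{d}\Big[(m\sqrt d+\sqrt{pm})\,\|M\|_F+p\,\|M\|\Big].$$

The proof is in Appendix A.

We now describe the hard design. Fix $\beta=10^{-4}$ and an integer $1\le m\le\beta^2d$, and put $\gamma=\beta\sqrt{d/m}$. Let $U,V$ be uniform frames, and let $G\in\mathbf R^{d\times d}$ and $T\in\mathbf R^{m\times m}$ have standard Gaussian entries, all independent. Set
$$W=UV^T,\qquad z=G+\gamma\,UTV^T .$$
Given $(U,V)$, the matrix $z$ is centered Gaussian, with
$$\mathbb E[\langle M,z\rangle^2\mid U,V]=\|M\|_F^2+\gamma^2\|U^TMV\|_F^2 . \tag{2}$$
We will use the standard bound $\mathbb P(\|G\|>2\sqrt d+t)\le e^{-t^2/2}$, and its counterpart for $T$ (Davidson & Szarek, 2001).

**Lemma 4.** *For a bounded measurable $h:\mathbf R^{d\times d}\to\mathbf R$, let $\mathcal A$ be the set of $(U,V)$ for which*
$$\mathbb E[(h(z)-\langle W,z\rangle)^2\mid U,V]<\beta^2d/64 .$$
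*Then $\mathbb P(\mathcal A)\le e^{-L_m}$.*

*Proof.* Gaussian mollifications of $h$ converge to $h$ boundedly and almost everywhere. The inequality defining $\mathcal A$ is strict, so by Fatou's lemma we may assume that $h$ is smooth with bounded gradient.

Draw $z_i=G_i+\gamma UT_iV^T$ for $i=1,2,3$, with the same frames and independent $G_i,T_i$. Let $\hat W=\hat w(z_1,z_2,z_3)$ be as in Lemma 2. Obtain $M$ from $\hat W$ by deleting the $\lfloor m/2\rfloor$ leading terms of its singular value decomposition. Define the events
$$\mathcal E=\Big\{\|\hat W\|_F\le\tfrac54\beta\sqrt d,\quad\max_i\|z_i\|\le6\sqrt d,\quad\max_i\|T_i\|\le5\sqrt m\Big\},$$
$$\mathcal B=\{\|U^TMV\|_*\ge m/4\}.$$
We bound $\mathbb P(\mathcal E\cap\mathcal B)$ from both sides.

*Conditioning on the frames.* Fix $(U,V)\in\mathcal A$. By Lemma 2, Equation 2 and Markov's inequality, with probability at least $3/4$ we have
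$$\|\hat W-W\|_F\le\tfrac14\beta\sqrt d,\qquad\|U^T\hat WV-I\|_F\le\tfrac14\sqrt m. \tag{3}$$
Outside a further event of probability $6e^{-9/2}<1/4$, we have $\|G_i\|\le5\sqrt d$ and $\|T_i\|\le5\sqrt m$ for all $i$. Since $\|W\|_F=\sqrt m\le\beta\sqrt d$, these inequalities imply $\mathcal E$.

They also imply $\mathcal B$. Indeed, $P=U^T(\hat W-M)V$ has rank at most $m/2$, and $I-P$ is the identity on its kernel. So $\|I-P\|_*\ge m/2$, and by (3),
$$\|U^TMV\|_*\ge\|I-P\|_*-\sqrt m\,\|U^T\hat WV-I\|_F\ge m/4 .$$
Thus $\mathbb P(\mathcal E\cap\mathcal B)\ge\mathbb P(\mathcal A)/2$.

*Conditioning on the samples.* Now fix $(z_i,T_i)_{i\le3}$ in $\mathcal E$. Then $M$ is fixed, and
$$\|M\|_F\le2\beta\sqrt d,\qquad\|M\|\le\|\hat W\|_F\sqrt{2/m}\le2\beta\sqrt{d/m}.$$
Because $\|UT_iV^T\|_F$ does not depend on the frames, Bayes' rule shows that $(U,V)$ has the law in Lemma 3. The hypothesis of that lemma holds, since $\gamma\sum_i\|z_i\|\|T_i\|\le90\beta d$. With $p=4L_m$, it gives
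$$\big\|\langle\Delta,U^TMV\rangle\big\|_{L^p}\le40\beta\Big(m+\sqrt{pm/d}+\frac{p}{\sqrt{md}}\Big)\le280\beta m<\frac{m}{8e}.$$
So each fixed $\Delta$ with $\|\Delta\|\le1$ satisfies $\langle\Delta,U^TMV\rangle\ge m/8$ with probability at most $e^{-4L_m}$.

The operator norm unit ball of $\mathbf R^{m\times m}$ has a $\frac12$-net of size at most $5^{m^2}$. On $\mathcal B$, some member of this net satisfies the last inequality. Since $m^2\le L_m$, the conditional probability of $\mathcal B$ is at most $e^{-2L_m}$.

Combining the two steps gives $\mathbb P(\mathcal A)\le2e^{-2L_m}\le e^{-L_m}$. □

Next we rescale the design to lie in $\mathcal X$ and remove the boundedness assumption on $h$.

**Lemma 5.** *Let $\theta_0=W/m$, so that $\|\theta_0\|_*=1$. Let $x=z/(6\sqrt d)$ if $\|z\|\le6\sqrt d$, and $x=0$ otherwise. Put $\varepsilon_m=10^{-6}/m$ and $\delta=10^{-5}$. For every measurable $h:\mathcal X\to\mathbf R$, the set of $(U,V)$ for which*
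$$\mathbb P\big(|h(x)-\langle\theta_0,x\rangle|>\varepsilon_m\mid U,V\big)\le\delta$$
*has probability at most $e^{-L_m}$.*

*Proof.* Given the frames, $f=\langle W,z\rangle$ is centered Gaussian with variance $s^2=m+\beta^2d\le2\beta^2d$. Let $[\cdot]$ denote clipping to $[-3s,3s]$, and set $\tilde h(z)=[6m\sqrt d\,h(x)]$. This function does not depend on the frames.

Take $(U,V)$ in the stated set. The Gaussian norm bound gives
$$\mathbb P(\|z\|>6\sqrt d)\le\mathbb P(\|G\|>5\sqrt d)+\mathbb P(\|T\|>\sqrt m/\beta)\le\delta .$$
Hence $|\tilde h-[f]|\le6m\sqrt d\,\varepsilon_m=0.06\beta\sqrt d$, except with probability $2\delta$. In all cases $|\tilde h-[f]|\le6s$. A Gaussian tail integral gives $\mathbb E(f-[f])^2\le10^{-3}s^2$. Therefore
$$\mathbb E(\tilde h-f)^2\le2\big(0.0036\,\beta^2d+72\,\delta s^2+10^{-3}s^2\big)<\beta^2d/64 .$$
Now apply Lemma 4 to $\tilde h$. □

**Proof of the lower bound in Theorem 1.** Write $R=R_n^{\rm sq}(\pi)$. If $d<10^8$, the claimed rate is bounded and (1) suffices. So assume $d\ge10^8$, and let $1\le m\le\beta^2d$.

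To avoid any assumption on the sample paths of $\pi$, choose a measurable $\nu:\mathcal X\to\mathcal X$ with finite range and $\|\nu(x)-x\|\le\varepsilon_m/2$. Draw $(U,V)$, and then draw conditionally independent copies $x_1,\dots,x_n$ of the matrix $x$ in Lemma 5. Present the covariates $\nu(x_t)$ with outcomes $y_t=\langle\theta_0,\nu(x_t)\rangle$. Then $\ell(\theta_0)=0$, and averaging $e^{-R}\le e^{-r(\pi,\theta_0)}$ gives
$$e^{-R}\le\mathbb E_{h\sim\pi}\,\mathbb E_{U,V}\Big(\mathbb E\big[e^{-\frac12(h(\nu(x))-\langle\theta_0,\nu(x)\rangle)^2}\mid U,V\big]\Big)^n .$$

Fix $h$ and apply Lemma 5 to $h\circ\nu$. Outside a set of frames of probability $e^{-L_m}$, the residual exceeds $\varepsilon_m/2$ in absolute value with probability at least $\delta$. The inner expectation is then at most $1-\delta(1-e^{-\varepsilon_m^2/8})\le e^{-\delta\varepsilon_m^2/9}$. So for an absolute $c_1>0$,
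$$e^{-R}\le e^{-L_m}+e^{-c_1n/m^2}. \tag{4}$$
Together with (1), this gives $3R\ge R+\log2\ge\min\{L_m,\,c_1n/m^2\}$.

If $n\le\sqrt d$, take $m=1$. Otherwise $1\le\mu\le d$, and we take $m=\min\{\lceil\mu\rceil,\lfloor\beta^2d\rfloor\}$, which is within an absolute factor of $\mu$. All sequences used here and in (1) are noise-free. □

### Discussion

The lower bound is not special to square loss. For logistic regression, let $p_0$ and $p_h$ be the success probabilities assigned to a covariate by $\theta_0$ and $h$, and let $P_0$ be the Bernoulli$(p_0)$ law. Present each covariate twice, with labels $y,y'\in\{0,1\}$ drawn from
$$P_0(y)P_0(y')\,[1-(y-p_0)(y'-p_0)].$$
The expected likelihood ratio of $h$ to $\theta_0$ on this pair is exactly $1-(p_h-p_0)^2$. Since $|\langle\theta_0,x\rangle|\le1$, a residual of $\varepsilon_m/2$ or more forces $|p_h-p_0|$ to be at least a constant times $\varepsilon_m$. So (4) holds for even $n$, with a different $c_1$.

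## 4. With a Factorized Prior

Let $\pi_{m,\sigma}$ be the law of
$$\theta=\sum_{j=1}^{2m}a_jb_j^T,\qquad a_j,b_j\sim\mathcal N(0,\sigma I_d)\text{ independently.}$$

**Theorem 6.** *For $1\le m\le d$, $\sigma>0$, and any $\theta_0\in\mathbf R^{d\times d}$,*
$$r(\pi_{m,\sigma},\theta_0)\le\frac{\|\theta_0\|_*}{\sigma}+n\Big(md\sigma^2+\sigma\|\theta_0\|_*+\frac{\|\theta_0\|_*^2}{m^2}\Big).$$

We use the mean-constrained variational bound in Lemma 5 of (Anonymous, n.d.). In our setting it says that if $Q$ has mean $\theta_0$ and finite second moments, then
$$r(\pi,\theta_0)\le\mathrm{KL}(Q,\pi)+\frac12\sum_{t=1}^n\operatorname{Var}_Q\langle\theta,x_t\rangle. \tag{5}$$
To verify this, bound $\ell$ below by its quadratic Taylor minorant $\underline\ell$ at $\theta_0$, and use $\log\mathbb E_\pi e^{\underline\ell}\ge\mathbb E_Q\underline\ell-\mathrm{KL}(Q,\pi)$. The score term has mean zero under $Q$.

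Our choice of $Q$ combines two known ideas. It multiplies independent noisy copies of the left and right factors, as in (Gosset & Smolin, 2019). It also treats the leading singular directions one at a time and mixes the rest with random signs, as in the Hutch++ trace estimator (Meyer et al., 2021).

**Lemma 7.** *Let $S=\|\theta_0\|_*$. There is a distribution $Q$ with mean $\theta_0$ and $\mathrm{KL}(Q,\pi_{m,\sigma})\le S/\sigma$ such that, for all $x\in\mathcal X$,*
$$\operatorname{Var}_Q\langle\theta,x\rangle\le2md\sigma^2+2\sigma S+2S^2/m^2 .$$

*Proof.* Let $\theta_0=\sum_is_iu_iv_i^T$ be a singular value decomposition with $s_1\ge\dots\ge s_d$. With independent uniform signs $\xi_{ij}$, define
$$(\bar a_j,\bar b_j)=\begin{cases}\sqrt{s_j}\,(u_j,v_j),&j\le m,\\[2pt] m^{-1/2}\sum_{i>m}\xi_{ij}\sqrt{s_i}\,(u_i,v_i),&m<j\le2m.\end{cases}$$
Given $\xi$, draw $a_j\sim\mathcal N(\bar a_j,\sigma I)$ and $b_j\sim\mathcal N(\bar b_j,\sigma I)$ independently. Let $Q$ be the law of $\sum_ja_jb_j^T$. Its mean is $\theta_0$.

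For every $\xi$ we have $\sum_j|\bar a_j|^2=\sum_j|\bar b_j|^2=S$. So the conditional law of the factors has divergence $S/\sigma$ from their prior law. Convexity and data processing give the same bound for $Q$.

The conditional variance is
$$\operatorname{Var}(\langle\theta,x\rangle\mid\xi)=\sum_{j=1}^{2m}\big(\sigma^2\|x\|_F^2+\sigma|x\bar b_j|^2+\sigma|x^T\bar a_j|^2\big)\le2md\sigma^2+2\sigma S .$$
Put $x_{il}=u_i^Txv_l$, so that $\sum_lx_{il}^2\le1$. The conditional mean has variance
$$\frac1m\sum_{m<i<l}s_is_l(x_{il}+x_{li})^2\le\frac2m\sum_{i,l>m}s_is_lx_{il}^2\le\frac{2S^2}{m^2},$$
because $s_l\le S/m$ for $l>m$. Adding the two variances completes the proof. □

**Proof of Theorem 6 and of the upper bound in Theorem 1.** Theorem 6 follows from (5) and Lemma 7. For $\sqrt d\le n\le d^4$, take $m=\lceil\mu\rceil\le d$ and $\sigma=1/L_m$. Then $md\sigma^2=m^{-2}$ and $\sigma\le m^{-2}$. Since $\mu\le m\le2\mu$,
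$$R_n(\pi_{m,\sigma})\le L_m+3n/m^2\le(2^{3/2}+3)\,n^{3/7}d^{2/7}.\qquad\square$$

The horizon need not be known. Mixing the priors $\pi_{m,1/L_m}$ with weights proportional to $2^{-m}$ adds at most $m\log2\le L_m$ to the bound.

## 5. Gaussian Process Priors

We now show that no choice of kernel improves the order of the bound given by the isotropic Gaussian prior.

**Theorem 8.** *There is an absolute $c>0$ such that, for $1\le n\le d^3$, every Gaussian process $\pi$ on $\mathcal X$ satisfies*
$$R_n^{\rm sq}(\pi)\ge c\min\{n,\sqrt{nd}\}.$$

The design below is a version of the hidden matching distribution of (Gavinsky et al., 2007), and the Fourier calculation is a simple case of theirs.

*Proof.* By (1), monotonicity in $n$, and restriction to a submatrix, we may assume that $d\ge88$ is even and that $n=2N$ with $N\le d^3$. Write $R=R_n^{\rm sq}(\pi)$. We may also assume $R\le N/4$.

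Let $K$ be the kernel matrix of the covariates and $\bar y$ the vector of prior means. Then
$$-2\log\mathbb E_\pi e^{\ell}=\log\det(I+K)+(y-\bar y)^T(I+K)^{-1}(y-\bar y).$$
Averaging the regret over $\pm(\theta_0,y)$ gives
$$2R\ge\log\det(I+K)+y^T(I+K)^{-1}y-\sum_t(y_t-\langle\theta_0,x_t\rangle)^2. \tag{6}$$

For a permutation $\tau$ and signs $w\in\{\pm1\}^d$, let $x(\tau,w)$ have entries $w_i$ at the positions $(i,\tau(i))$ and zeros elsewhere. Let $\theta_0=ab^T/d$, with $a,b\in\{\pm1\}^d$ independent and uniform. We use two phases of $N$ rounds, all independent given $\theta_0$.

- In the first phase, $\tau$ and $w$ are uniform and $y=0$. Here $\mathbb E\langle\theta_0,x\rangle^2=1/d$.
- In the second, $\tau$ and $y\in\{\pm1\}$ are uniform, and $w_i=ya_ib_{\tau(i)}$. Here $\langle\theta_0,x\rangle=y$.

After averaging over $\theta_0$, each second-phase covariate is uniform and independent of the first phase.

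Let $k_t$ be the posterior covariance function after $t$ rounds. Applying (6) to the first phase with comparison point $0$ gives $\sum_{t\le N}\log(1+k_{t-1}(x_t,x_t))\le2R$. Posterior variances decrease with $t$, so a fresh uniform $x$ has $\mathbb E\log(1+k_N(x,x))\le2R/N$. By Markov's inequality,
$$\mathbb P(k_N(x,x)\le v)\ge\tfrac12,\qquad v:=8R/N\le2 .$$

Condition on the first phase. Let $\phi$ be a feature map for $k_N$ on the signed permutation matrices, changed to zero wherever $k_N(x,x)>v$. Expand $\phi(x(\tau,w))=\sum_A\hat\phi(\tau,A)\,w_A$, where $w_A=\prod_{i\in A}w_i$. For a second-phase round,
$$\mathbb E[y\phi(x)\mid a,b]=\sum_{|A|\text{ odd}}\ \sum_{B}a_Ab_B\,\mathbb E_\tau\big[\hat\phi(\tau,A)\mathbf 1\{\tau(A)=B\}\big].$$
As $d$ is even, $\mathbb P(\tau(A)=B)\le1/d$ whenever $|A|$ is odd. Parseval's identity and the Cauchy–Schwarz inequality then give
$$\mathbb E_{a,b}\big|\mathbb E[y\phi(x)\mid a,b]\big|^2\le\frac1d\,\mathbb E|\phi(x)|^2\le\frac vd. \tag{7}$$

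Let $y'$ list the second-phase outcomes, and let $K'$ be the matrix of $k_N$ on the second-phase covariates. By the Schur complement formula, $y^T(I+K)^{-1}y=y'^T(I+K')^{-1}y'$. Put $q_t=y'_t\,\mathbf 1\{k_N(x_t,x_t)\le v\}$. For $\lambda\ge0$,
$$\begin{aligned}\mathbb E\,y'^T(I+K')^{-1}y'&\ge\mathbb E\big[2\lambda q^Ty'-\lambda^2q^T(I+K')q\big]\\&\ge\lambda N-\lambda^2(N+Nv+N^2v/d),\end{aligned}$$
where (7) bounds the off-diagonal terms. Optimizing $\lambda$ and taking expectations in (6), we get
$$R+\frac{N}{2d}\ge\frac{N}{8(3+8R/d)} .$$
If $R\le d$, this gives $R\ge N/176$. If $R>d$, it gives $R+\frac12\sqrt{Nd}\ge Nd/(88R)$, since $N\le d^3$. Hence $R\ge\sqrt{Nd}/88$. □

## 6. Classical Descriptions of Mixed States

Alice holds a classical description of a $d\times d$ density matrix $\varrho$, and Bob holds a Hermitian matrix $O$ with $\|O\|\le1$. They share randomness. Alice sends one message, and Bob must output $\operatorname{tr}(O\varrho)$ to within $\varepsilon$ with probability at least $2/3$. Let $C(d,\varepsilon)$ be the least number of bits used by a measurable protocol for this task.

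**Corollary 9.** *For $1/d\le\varepsilon\le10^{-9}$, we have $C(d,\varepsilon)=\Theta(\sqrt d\,\varepsilon^{-3/2})$, with absolute constants.*

*Proof.* For the lower bound, use Lemma 5 in dimension $D=\lfloor d/2\rfloor$, with
$$m=\min\{\lfloor10^{-6}/\varepsilon\rfloor,\lfloor\beta^2D\rfloor\}.$$
This is of order $1/\varepsilon$, and $\varepsilon\le\varepsilon_m$. Padding with zeros if needed, set
$$\varrho=\frac1{2m}\begin{pmatrix}U\\V\end{pmatrix}\begin{pmatrix}U\\V\end{pmatrix}^T,\qquad O=\begin{pmatrix}0&x\\x^T&0\end{pmatrix}.$$
Then $\operatorname{tr}(O\varrho)=\langle\theta_0,x\rangle$.

Taking the median of a constant number of runs reduces the failure probability to $\delta/2$. Fix the randomness so that the average failure probability over these inputs is at most $\delta/2$. For at least half of the frames, the conditional failure probability is then at most $\delta$. Each message determines Bob's output function $h$, which by Lemma 5 serves at most a fraction $e^{-L_m}$ of the frames. So there are at least $e^{L_m}/2$ messages.

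For the upper bound, replace each complex matrix $A+iB$ by $\begin{pmatrix}A&-B\\B&A\end{pmatrix}$, halve Alice's matrix, and pad to dimension $D=8d$. This gives $\|\theta_0\|_*=1$, $\|x\|\le1$ and $\langle\theta_0,x\rangle=\operatorname{tr}(O\varrho)$. Apply Lemma 7 in dimension $D$, with $m=\lceil8/\varepsilon\rceil\le D$ and $\sigma=1/L_m$. The variance is at most $6/m^2$, so a draw from $Q$ is $\varepsilon$-accurate with probability at least $0.9$.

Alice conveys such a draw by rejection sampling, as in (Harsha et al., 2010). Let $\pi=\pi_{m,\sigma}$ and $b=20(L_m+1)$. Since $\mathbb E_Q\log^+(dQ/d\pi)\le L_m+1$, the set $\{dQ/d\pi\le e^b\}$ has $Q$-probability at least $0.95$. Using $\lceil4e^b\rceil$ shared draws from $\pi$, she samples from $Q$ conditioned on this set, and fails to accept any draw with probability below $0.03$. She sends the accepted index in $O(L_m)$ bits. The total error probability is below $1/3$. □

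Compared with the pure-state bound of (Gosset & Smolin, 2019), mixed states therefore cost at least an extra factor $\varepsilon^{-1/2}$, up to logarithms, when $\varepsilon\ge d^{-1/2}$.

## 7. Conclusions

Over the trace-norm ball, a non-Gaussian prior improves on every Gaussian process by a polynomial factor. The mean-constrained variational bound, applied to a factorized prior, captures the whole of the possible improvement up to a constant. The resulting rate is $\sqrt n\,(d^4/n)^{1/14}$, so every prior remains polynomially worse than mirror descent when $n$ is polynomially smaller than $d^4$ and at least a power of $d$.

We have not optimized the constants in the lower bound, and we have not addressed the cost of computing the posterior. Lemma 2 uses nothing about matrices, so it may help in other problems where a lower bound for linear predictors has to be extended to arbitrary ones.

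## References

Adamczak, R. and Wolff, P. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probability Theory and Related Fields*, 162, 2015.

Aida, S. and Stroock, D. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Mathematical Research Letters*, 1, 1994.

Anderson, G., Guionnet, A., and Zeitouni, O. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

Andoni, A., Błasiok, J., and Filtser, A. Communication complexity of inner product in symmetric normed spaces. arXiv:2211.13473, 2022.

Anonymous. On sequential regret bounds for Bayesian model averaging. Manuscript submitted to ICML, n.d.

Bakry, D. and Émery, M. Diffusions hypercontractives. In *Séminaire de Probabilités XIX*, 1985.

Banerjee, S., Castillo, I., and Ghosal, S. Bayesian inference in high-dimensional models. arXiv:2101.04491, 2021.

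Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

Feldman, V. and Xiao, D. Sample complexity bounds on differentially private learning via communication complexity. In *COLT*, 2014.

Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R., and de Wolf, R. Exponential separations for one-way quantum communication complexity, with applications to cryptography. In *STOC*, 2007.

Gosset, D. and Smolin, J. A compressed classical description of quantum states. In *TQC*, 2019. arXiv:1801.05721.

Harsha, P., Jain, R., McAllester, D., and Radhakrishnan, J. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56, 2010.

Kakade, S. and Ng, A. Online bounds for Bayesian algorithms. In *NIPS*, 2004.

Kakade, S., Shalev-Shwartz, S., and Tewari, A. Regularization techniques for learning with matrices. *Journal of Machine Learning Research*, 13, 2012.

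Meyer, R., Musco, C., Musco, C., and Woodruff, D. Hutch++: Optimal stochastic trace estimation. In *SOSA*, 2021.

Pisier, G. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

Qian, J., Rakhlin, A., and Zhivotovskiy, N. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.

Raz, R. Exponential separation of quantum and classical communication complexity. In *STOC*, 1999.

Salakhutdinov, R. and Mnih, A. Bayesian probabilistic matrix factorization using Markov chain Monte Carlo. In *ICML*, 2008.

Sankar, K. Lower bounds on relative error quantum compression and classical shadows. arXiv:2506.21345, 2025.

Seeger, M., Kakade, S., and Foster, D. Information consistency of nonparametric Gaussian process methods. *IEEE Transactions on Information Theory*, 54, 2008.

van der Hoeven, D., van Erven, T., and Kotłowski, W. The many faces of exponential weights in online learning. In *COLT*, 2018.

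## A. Proof of Lemma 3 (Posterior Concentration)

We use two standard facts.

- With the metric induced by the Frobenius norm, $SO(d)$ has Ricci curvature $(d-2)/4$ (Anderson et al., 2010, Appendix F).
- Suppose a probability measure on a compact connected Riemannian manifold has density proportional to $e^{\Psi}$, and $\mathrm{Ric}-\nabla^2\Psi\succeq\kappa>0$. Then it satisfies $\mathrm{Ent}(F^2)\le\frac2\kappa\mathbb E|\nabla F|^2$ (Bakry & Émery, 1985). Consequently (Aida & Stroock, 1994), for Lipschitz $F$ and $p\ge2$,
$$\|F-\mathbb EF\|_{L^p}\le\sqrt{(p-1)/\kappa}\;\big\||\nabla F|\big\|_{L^p}. \tag{8}$$

We apply (8) first to a quadratic function and then to its gradient, following (Adamczak & Wolff, 2015).

*Proof.* Realize $U,V$ as the first $m$ columns of a point in $SO(d)\times SO(d)$, and let $\Psi=\gamma\sum_i\langle z_i,UT_iV^T\rangle$. A unit-speed geodesic moves $Y=UT_iV^T$ along $e^{t\Xi}Ye^{-t\Xi'}$, where $\Xi,\Xi'$ are antisymmetric and $\|\Xi\|_F^2+\|\Xi'\|_F^2=1$. The second derivative at $t=0$ satisfies
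$$\|\Xi^2Y-2\Xi Y\Xi'+Y\Xi'^2\|_*\le\|T_i\|\,(\|\Xi\|_F+\|\Xi'\|_F)^2\le2\|T_i\| .$$
So $\nabla^2\Psi\preceq d/50$. Since $(d-2)/4\ge d/8$, inequality (8) holds with $\kappa=d/10$.

The law of $(U,V)$ is invariant under $(U,V)\mapsto(-U,-V)$, so both frames are centered. By (8) with $p=2$, for all unit vectors $a,b$,
$$\mathbb E(a^TUb)^2\le1/\kappa,\qquad\mathbb E(a^TVb)^2\le1/\kappa. \tag{9}$$

Let $F=\langle\Delta,U^TMV\rangle$. Expand $\Delta$ and $M$ in their singular vectors, and apply the Cauchy–Schwarz inequality and (9). This gives
$$|\mathbb EF|\le\|\Delta\|_*\|M\|_*/\kappa\le m\sqrt d\,\|M\|_F/\kappa .$$

The Riemannian gradient is a projection of the Euclidean gradient, so $|\nabla F|\le\|MV\|_F+\|M^TU\|_F$. Each of these two terms is $\|M\|$-Lipschitz, and by (9) has mean at most $\sqrt{m/\kappa}\,\|M\|_F$. Applying (8) to each of them, and then to $F$, we obtain
$$\|F-\mathbb EF\|_{L^p}\le\frac2\kappa\big(\sqrt{pm}\,\|M\|_F+p\,\|M\|\big).$$
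Adding the bound on $|\mathbb EF|$ and substituting $\kappa=d/10$ proves the lemma. □
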